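# A Short Proof of the Trajectory Deviation Bound for Graph Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) provide distributed controllers for linear network systems. Gama and Sojoudi bounded the distance between the trajectories that one GNN controller produces on two different systems from a common initial state. In this paper, we give a short, self-contained proof of their bound, based on one telescoping inequality and a one-line comparison on eigenvectors. As in the original, the nonlinearity is 1-Lipschitz and vanishes at zero, and the support matrices are symmetric with eigenvalues in the interval on which the filters are measured. The condition on the supports is implicit in the original statement, and we show that the bound can fail without it. The proof needs no perturbation expansion, and it lowers the factor $1+8\sqrt N$ to $\sqrt N$ for a network of $N$ nodes. Under the same hypotheses, a separate argument replaces this factor by $\sqrt K$ for filters of degree at most $K$.

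## 1 Introduction

The components of a network system usually have to choose their actions from information held by their neighbors. A graph neural network (GNN) meets this requirement by construction, because it alternates local linear filters with pointwise nonlinearities. Such a controller is trained on a model of the network, so it matters how far the closed loop can drift when the model is wrong.

Gama and Sojoudi [1] studied this question for the distributed linear-quadratic problem. They gave a sufficient condition for input-state stability, and they bounded the trajectory deviation by a quantity proportional to the distance $\varepsilon$ between two systems [1, Thm. 3]. This bound is the subject of the present paper.

The proof in [1], which is the only one we know, rests on four lemmas and on further recursions for the controller error, the state, and the state error. Two of the lemmas are imported from Gama, Bruna and Ribeiro [2], where a filter is expanded to first order and the eigenvectors of the support are compared with those of the perturbation. Both lemmas carry an $O(\varepsilon^2)$ remainder, which is omitted when they are applied in [1]. As written, that argument therefore gives the bound only to first order.

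We regard the closed loop as a cascade in which plant matrices, GNN layers and time steps are all stages. Exchanging the stages one at a time then does the work of all the recursions. The only stage that needs an idea is the graph filter, and it is handled by testing on the eigenvectors of one support.

Neither tool is new. The eigenvector comparison is the computation behind the Hilbert–Schmidt inequality for Lipschitz functions of normal operators; see Kittaneh [3] and Wihler [4]. It was used for graph filters by Levie et al. [5] and by Koke [6, Sec. 4], whose network bounds have no remainder but do not concern a feedback loop. The telescoping argument is known in numerical analysis as Lady Windermere's fan [7], and a layerwise estimate of the same form appears in Cao and Furieri [8, Lemma 1]. What we add is the reduction of the whole closed-loop theorem to these two steps, both of which are proved here.

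All results concern the model of [1], with symmetric supports whose eigenvalues lie in the interval on which the filters are measured (Assumption 1). The contributions are:

**(C1)** We prove the trajectory deviation bound in about a page, for every $\varepsilon$ and with $\sqrt N$ in place of $1+8\sqrt N$. The nonlinearity is 1-Lipschitz and zero at the origin, as in [1].

**(C2)** We recover the other three control results of [1] in a few lines each.

**(C3)** We show by example that Assumption 1 cannot simply be dropped.

**(C4)** Using an interpolation theorem of Fejér, we replace $\sqrt N$ by $\sqrt K$ for filters of degree at most $K$. This step is not needed for (C1).

Sections 2 and 3 describe the system and the controller. Section 4 states the results, Section 5 gives the example, and Section 6 concludes. The proofs are in the appendices, and the complete proof of the main theorem consists of Appendices A and C.

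## 2 The Linear Network System

Consider $N$ nodes with state $X(t)\in\mathbb R^{N\times F}$ and control action $U(t)\in\mathbb R^{N\times G}$, evolving as

$$X(t+1)=AX(t)\bar A+BU(t)\bar B. \tag{1}$$

The matrices $A,B\in\mathbb R^{N\times N}$ act on nodes, while $\bar A\in\mathbb R^{F\times F}$ and $\bar B\in\mathbb R^{G\times F}$ act on features. The communication graph is represented by a *support matrix* $S\in\mathbb R^{N\times N}$, so a system is a list $\mathcal D=\{S,A,\bar A,B,\bar B\}$. The quadratic cost of [1] serves to train the controller and plays no role below.

A signal $X$ with columns $x^1,\dots,x^F$ is measured by

$$\|X\|=\sum_{f=1}^F\|x^f\|_2 .$$

For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Primes mark a second system $\mathcal D'$ of the same dimensions, for which [1] uses hats.

**Definition 1** (Distance between systems). The distance between $\mathcal D$ and $\mathcal D'$ is

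$$\varepsilon=\max\big\{\|S-S'\|_2,\ \|A-A'\|_2,\ \|\bar A-\bar A'\|_\infty,\ \|B-B'\|_2,\ \|\bar B-\bar B'\|_\infty\big\}.$$

## 3 Graph Neural Networks

### 3.1 Graph filters

A *graph filter* is a linear map $\mathsf H(X;S)=\sum_{k=0}^K S^kXH_k$. Column $g$ of its output is $\sum_f h_{fg}(S)x^f$, where $h_{fg}(\lambda)=\sum_k[H_k]_{fg}\lambda^k$.

Fix an interval $\Lambda=[\lambda_l,\lambda_h]$, and let $\gamma_{fg}$ be a Lipschitz constant of $h_{fg}$ on $\Lambda$. The *size* and the *Lipschitz constant* of the filter are

$$C_{\mathsf H}=\max_f\sum_g\max_{\lambda\in\Lambda}|h_{fg}(\lambda)|,\qquad \Gamma_{\mathsf H}=\max_f\sum_g\gamma_{fg}.$$

The following assumption links these numbers to the graphs.

**Assumption 1** (Supports). Each support matrix under consideration is symmetric and has its eigenvalues in $\Lambda$.

This is the setting of [1], although it is not repeated in the theorem statements there. The choice of $\Lambda$ is described in [1, Sec. 3.1], and symmetry is a standing hypothesis of the results imported from [2].

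### 3.2 Graph neural networks

A GNN $\Phi(\cdot;S):\mathbb R^{N\times F}\to\mathbb R^{N\times G}$ is the composition of $L$ layers

$$X\mapsto\sigma\big(\mathsf H_\ell(X;S)\big),\qquad \ell=1,\dots,L,$$

where $\sigma:\mathbb R\to\mathbb R$ is applied entrywise. Write $C_\ell$ and $\Gamma_\ell$ for the size and the Lipschitz constant of $\mathsf H_\ell$, and set

$$C_\Phi=\prod_{\ell=1}^L C_\ell,\qquad \Theta_\Phi=\sum_{\ell=1}^L\Gamma_\ell\prod_{k\ne\ell}C_k .$$

In the notation of [1], $\Theta_\Phi=C_\Phi\Gamma_\Phi$ with $\Gamma_\Phi=\sum_\ell\Gamma_\ell/C_\ell$. The form above also makes sense when some $C_\ell$ vanishes.

## 4 Properties of GNN Controllers

Under the feedback $U(t)=\Phi(X(t);S)$, system (1) becomes $X(t+1)=\mathsf T(X(t))$, where

$$\mathsf T(X)=AX\bar A+B\,\Phi(X;S)\,\bar B. \tag{2}$$

Its *stability constant* is

$$\xi=\|A\|_2\|\bar A\|_\infty+C_\Phi\|B\|_2\|\bar B\|_\infty .$$

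The same filter coefficients and nonlinearity, used on $\mathcal D'$, define $\mathsf T'$ and $\xi'$. Statements 1–4 below are numbered like their counterparts in [1].

### 4.1 Closed-loop stability

The first result concerns a controller that is disturbed by an additive signal $E(t)$.

**Theorem 1** (Input-state stability). *Let Assumption 1 hold, let $|\sigma(a)|\le|a|$ for all $a$, and let $\xi<1$. If $U(t)=\Phi(X(t);S)+E(t)$, then*

$$\sum_{t=0}^\infty\|X(t)\|\le\frac{1}{1-\xi}\Big(\|X(0)\|+\|B\|_2\|\bar B\|_\infty\sum_{t=0}^\infty\|E(t)\|\Big).$$

*Proof.* See Appendix B. ∎

Thus a summable disturbance produces a summable state, with the constants found in [1].

### 4.2 Trajectory deviation

The effect of errors in the plant matrices is measured by

$$C_\xi=\|A\|_2+\|\bar A'\|_\infty+C_\Phi\big(\|B\|_2+\|\bar B'\|_\infty\big).$$

**Proposition 2** (Change in the stability constant). *Two systems at distance $\varepsilon$ satisfy $|\xi-\xi'|\le C_\xi\,\varepsilon$.*

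*Proof.* See Appendix B. ∎

The main theorem compares the trajectories themselves.

**Theorem 3** (Trajectory deviation). *Let $\mathcal D$ and $\mathcal D'$ be at distance $\varepsilon$ and satisfy Assumption 1. Let $\sigma(0)=0$ and $|\sigma(a)-\sigma(b)|\le|a-b|$ for all $a,b$. If the two closed loops start from the same state $X(0)$, then for every $t\ge1$,*

$$\|X(t)-X'(t)\|\le C\;t\max\{\xi,\xi'\}^{t-1}\,\|X(0)\|\,\varepsilon, \tag{3}$$

*where*

$$C=C_\xi+\sqrt N\,\Theta_\Phi\|B'\|_2\|\bar B'\|_\infty. \tag{4}$$

*Proof.* See Appendix C. ∎

Theorem 3 of [1] is inequality (3) with $1+8\sqrt N$ in place of $\sqrt N$ in (4), so it follows at once. Neither loop has to be stable, and $\varepsilon$ does not have to be small. When both stability constants are below one, the bound is uniform in time.

**Corollary 4** (Deviation of stable systems). *Under the hypotheses of Theorem 3, suppose that $\rho=\max\{\xi,\xi'\}$ lies in $(0,1)$. Then $\|X(t)-X'(t)\|\to0$, and for all $t$,*

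$$\|X(t)-X'(t)\|\le\frac{C\,\|X(0)\|\,\varepsilon}{e\,\rho\log(1/\rho)}.$$

*Proof.* See Appendix C. ∎

The factor $\sqrt N$ enters the proof at a single point, and it can be traded there for the degree of the filters.

**Proposition 5** (Dependence on the degree). *If all filters have degree at most $K$, where $K\ge1$, then Theorem 3 and Corollary 4 remain true with $\sqrt K$ in place of $\sqrt N$ in (4).*

*Proof.* See Appendix D. ∎

For the values $N=50$ and $K=4$ used in the experiments of [1], the factor drops from about $57.6$ to $2$. Filter bounds that do not depend on $N$ are known in terms of the filter coefficients [9] and in the general theory of operator Lipschitz functions [10]. Proposition 5 gives an explicit one in terms of the constants of [1]. We do not claim that its growth in $K$ is optimal.

## 5 An Example

This section shows that Theorems 1 and 3 can fail without Assumption 1. Take $F=G=L=1$, $\sigma(a)=a$, $h(\lambda)=\lambda$ and $\Lambda=[-1,1]$, so that $C_\Phi=1$. Let $A=A'=0$, $\bar A=\bar A'=\bar B=\bar B'=1$ and $S'=B'=0$. Then $\xi'=0$ and $X'(t)=0$ for $t\ge1$.

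**A nonsymmetric support.** Let $S$ be the row-stochastic random-walk matrix of a star with hub $1$ and nine leaves. Its eigenvalues lie in $\Lambda$, and $Se_1=3u$ for a unit vector $u$. With $B=\frac12e_1u^{\mathsf T}$ and $X(0)=e_1$, we have $\xi=\frac12$ and $X(t)=(3/2)^te_1$. The state diverges, although the right-hand side of (3) tends to zero.

**An eigenvalue outside the interval.** The same divergence occurs for $N=1$, $S=3$, $B=\frac12$ and $X(0)=1$.

Exchanging the two systems gives examples in which only $S'$ violates the assumption.

## 6 Conclusion

For symmetric supports with eigenvalues in the filter interval, and for 1-Lipschitz nonlinearities that vanish at zero, the deviation bound of [1] follows from exchanging the stages of the closed loop one at a time. The argument leaves no remainder and gives a smaller constant. An extension to general nonsymmetric supports would have to measure the filters by more than their values on the spectrum, as Section 5 shows.

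## Appendix A: Auxiliary Results

For a map $\mathsf P$ between signal spaces with $\mathsf P(0)=0$, define

$$\operatorname{gain}(\mathsf P)=\sup_{X\ne0}\frac{\|\mathsf P(X)\|}{\|X\|},\qquad \operatorname{Lip}(\mathsf P)=\sup_{X\ne Y}\frac{\|\mathsf P(X)-\mathsf P(Y)\|}{\|X-Y\|}.$$

Both quantities are subadditive under sums and submultiplicative under composition, and they coincide for linear maps. The first lemma compares two cascades, and the second bounds their linear stages.

**Lemma 6** (Exchange of stages). *Let $\mathsf P_m\cdots\mathsf P_1$ and $\mathsf P'_m\cdots\mathsf P'_1$ be compositions of Lipschitz maps that send zero to zero, with $\mathsf P_j$ and $\mathsf P'_j$ acting between the same spaces. Then*

$$\operatorname{gain}(\mathsf P_m\cdots\mathsf P_1-\mathsf P'_m\cdots\mathsf P'_1)\le\sum_{j=1}^m\Big(\prod_{i>j}\operatorname{Lip}(\mathsf P'_i)\Big)\operatorname{gain}(\mathsf P_j-\mathsf P'_j)\Big(\prod_{i<j}\operatorname{gain}(\mathsf P_i)\Big).$$

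*Proof.* Put $\mathsf W_j=\mathsf P'_m\cdots\mathsf P'_{j+1}\mathsf P_j\cdots\mathsf P_1$, so that the difference to be bounded is $\sum_{j=1}^m(\mathsf W_j-\mathsf W_{j-1})$. The maps $\mathsf W_j$ and $\mathsf W_{j-1}$ feed the same signal $\mathsf P_{j-1}\cdots\mathsf P_1(X)$ to $\mathsf P_j$ and to $\mathsf P'_j$, respectively. They then apply the same map $\mathsf P'_m\cdots\mathsf P'_{j+1}$. Hence $\operatorname{gain}(\mathsf W_j-\mathsf W_{j-1})$ is at most the $j$th summand. ∎

**Lemma 7** (Linear stages). *The maps $X\mapsto MX$ and $X\mapsto X\bar M$ have gain at most $\|M\|_2$ and $\|\bar M\|_\infty$, respectively. If $S$ and $S'$ satisfy Assumption 1 and $\|S-S'\|_2\le\varepsilon$, then*

$$\operatorname{gain}\big(\mathsf H(\cdot;S)\big)\le C_{\mathsf H},\qquad \operatorname{gain}\big(\mathsf H(\cdot;S)-\mathsf H(\cdot;S')\big)\le\sqrt N\,\Gamma_{\mathsf H}\,\varepsilon .$$

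*Proof.* Each of the four maps has output columns of the form $\sum_fM_{fg}x^f$. As in [1], the triangle inequality bounds the gain of such a map by $\max_f\sum_g\|M_{fg}\|_2$. The choices $M_{fg}=\delta_{fg}M$, $[\bar M]_{fg}I$ and $h_{fg}(S)$ give the first three claims, since $\|h_{fg}(S)\|_2\le\max_\Lambda|h_{fg}|$.

For the last claim, write $h=h_{fg}$ and $\gamma=\gamma_{fg}$. If $Sv=\lambda v$ and $\|v\|_2=1$, then

$$\|(h(S)-h(S'))v\|_2=\|(h(\lambda)I-h(S'))v\|_2\le\gamma\|(\lambda I-S')v\|_2=\gamma\|(S-S')v\|_2\le\gamma\varepsilon .$$

The first inequality is $|h(\lambda)-h(\mu)|\le\gamma|\lambda-\mu|$, read coordinatewise in an orthonormal eigenbasis of $S'$. Summing squares over an orthonormal eigenbasis of $S$ bounds the Frobenius norm, and therefore

$$\|h(S)-h(S')\|_2\le\sqrt N\,\gamma\,\varepsilon. \tag{5}$$

Taking $M_{fg}=h_{fg}(S)-h_{fg}(S')$ finishes the proof. ∎

## Appendix B: Proof of Closed-Loop Stability

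*Proof of Theorem 1.* The entrywise map $\sigma$ has gain at most one, so Lemma 7 gives $\operatorname{gain}(\mathsf T)\le\xi$. The disturbed loop is $X(t+1)=\mathsf T(X(t))+BE(t)\bar B$. The partial sums $s_n=\sum_{t\le n}\|X(t)\|$ therefore satisfy

$$s_n\le\|X(0)\|+\xi s_n+\|B\|_2\|\bar B\|_\infty\sum_{t=0}^\infty\|E(t)\|.$$

Solve for $s_n$ and let $n\to\infty$. ∎

*Proof of Proposition 2.* For nonnegative numbers, $|a\bar a-a'\bar a'|\le a|\bar a-\bar a'|+|a-a'|\bar a'$. Apply this to the two products of norms in $\xi$, noting that each norm changes by at most $\varepsilon$. ∎

## Appendix C: Proof of Trajectory Deviations

*Proof of Theorem 3.* The entrywise map $\sigma$ fixes zero and satisfies $\|\sigma(X)-\sigma(Y)\|\le\|X-Y\|$. Lemma 7 thus gives the following upper bounds for each stage $\mathsf P$ of (2) and its primed counterpart.

| Stage $\mathsf P$ | $\operatorname{gain}(\mathsf P)$ | $\operatorname{Lip}(\mathsf P')$ | $\operatorname{gain}(\mathsf P-\mathsf P')$ |
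|---|---|---|---|
| $X\mapsto AX$ | $\Vert A\Vert_2$ | $\Vert A'\Vert_2$ | $\varepsilon$ |
| $X\mapsto X\bar A$ | $\Vert\bar A\Vert_\infty$ | $\Vert\bar A'\Vert_\infty$ | $\varepsilon$ |
| layer $\ell=1,\dots,L$ | $C_\ell$ | $C_\ell$ | $\sqrt N\,\Gamma_\ell\,\varepsilon$ |
| $U\mapsto BU$ | $\Vert B\Vert_2$ | $\Vert B'\Vert_2$ | $\varepsilon$ |
| $U\mapsto U\bar B$ | $\Vert\bar B\Vert_\infty$ | $\Vert\bar B'\Vert_\infty$ | $\varepsilon$ |

The map $\mathsf T$ is the cascade of the first two stages plus the cascade of the remaining $L+2$, in the order listed. Hence $\operatorname{gain}(\mathsf T)\le\xi$ and $\operatorname{Lip}(\mathsf T')\le\xi'$. Lemma 6, applied to each cascade, gives

$$\operatorname{gain}(\mathsf T-\mathsf T')\le\varepsilon\big(\|\bar A'\|_\infty+\|A\|_2\big)+\varepsilon\big(\sqrt N\,\Theta_\Phi\|B'\|_2\|\bar B'\|_\infty+C_\Phi\|\bar B'\|_\infty+C_\Phi\|B\|_2\big)=C\varepsilon .$$

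Lemma 6, applied to $t$ copies of $\mathsf T$ and of $\mathsf T'$, now gives

$$\|X(t)-X'(t)\|\le\sum_{j=1}^t(\xi')^{t-j}\,C\varepsilon\,\xi^{j-1}\,\|X(0)\|\le C\,t\max\{\xi,\xi'\}^{t-1}\|X(0)\|\,\varepsilon .\qquad∎$$

*Proof of Corollary 4.* With $y=t\log(1/\rho)$, we have $t\rho^{t-1}=ye^{-y}/(\rho\log(1/\rho))$. The function $ye^{-y}$ is at most $1/e$ and tends to zero as $y\to\infty$. Both claims follow from (3). ∎

## Appendix D: Proof of the Dependence on the Degree

This appendix uses the following theorem of Fejér [11]. *For $K\ge2$, every compact interval of positive length contains distinct points $z_1,\dots,z_K$ whose Lagrange basis polynomials $p_1,\dots,p_K$, of degree $K-1$, satisfy $\sum_ip_i^2\le1$ on that interval.*

*Proof of Proposition 5.* It suffices to prove (5) with $\sqrt K$ in place of $\sqrt N$. This is immediate if $K=1$ or if $\Lambda$ is a single point. Otherwise, take Fejér's points in $\Lambda$.

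The polynomial $q(\lambda,\mu)=(h(\lambda)-h(\mu))/(\lambda-\mu)$ has degree at most $K-1$ in $\lambda$, and $|q|\le\gamma$ on $\Lambda\times\Lambda$. Interpolation in $\lambda$ gives

$$h(\lambda)-h(\mu)=\sum_{i=1}^Kq(z_i,\mu)(\lambda-\mu)p_i(\lambda).$$

It follows that

$$h(S)-h(S')=\sum_{i=1}^Kq(z_i,S')\,(S-S')\,p_i(S),$$

as can be checked by placing both sides between an eigenvector of $S'$ on the left and an eigenvector of $S$ on the right. Since $\|q(z_i,S')\|_2\le\gamma$ and $\sum_ip_i(S)^2\preceq I$, the Cauchy–Schwarz inequality gives, for every $x$,

$$\|(h(S)-h(S'))x\|_2\le\gamma\varepsilon\sum_{i=1}^K\|p_i(S)x\|_2\le\sqrt K\,\gamma\,\varepsilon\,\|x\|_2 .\qquad∎$$
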